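# Accelerated Rates for Two Classical Nonlinear Conjugate-Gradient Methods on Self-Concordant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three methods that coincide with the conjugate-gradient method (CG) on convex quadratics, and apply them to a $C^3$ function $f$ that has a positive-definite Hessian and a minimizer. Let $\kappa$ be the condition number and $M$ the self-concordance constant of $f$ on the initial level set, and let $\Gamma=1+M^2(f(x_0)-\min f)$. We first show that the hybrid Hestenes–Stiefel/Dai–Yuan method reduces the optimality gap by a factor $\varepsilon$ in $O(\Gamma^2\sqrt\kappa\,\log(1/\varepsilon)+\Gamma^{7/2}\kappa^{5/6})$ iterations, from any starting point and in any dimension. The line search is either exact, or a strong Wolfe search that tries the Newton step length first. The method uses no restart schedule and no problem constants. Next, we show that the Fletcher–Reeves method with exact line search satisfies the Chebyshev bound of CG, with slightly larger constants, when $M^2(f(x_0)-\min f)$ is a small multiple of $\kappa^{-1/2}$. Finally, we show that limited-memory BFGS with memory one has no such guarantee: on a smooth function of three variables, it converges with factor $1-\Theta(1/\kappa)$ from starting points arbitrarily close to the minimizer. All results assume exact arithmetic.

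**Key words.** Nonlinear conjugate-gradient method, Fletcher–Reeves method, LBFGS, acceleration, self-concordance

**AMS subject classifications.** 65F10, 65K05, 90C25, 90C53, 90C60

## 1. Introduction

We are interested in the problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1.1}
$$
where $f$ is smooth and convex, and has a minimizer $x_*$. If $f$ is a quadratic with condition number $\kappa$, the iterates of CG [14] satisfy
$$
f(x_k)-f(x_*)\le 4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\big(f(x_0)-f(x_*)\big).\tag{1.2}
$$
Thus CG gains a digit every $O(\sqrt\kappa)$ iterations, where steepest descent may need $\Theta(\kappa)$. We call a rate of the former order *accelerated*.

Bourhis, Cordelier, Dussault, Mouhtal and Orban [1] show that many methods share this behavior because they generate the CG iterates on quadratics. Those methods include the Broyden class and the limited-memory BFGS method LBFGS($m$) for every $m$. They also observe that the methods behave differently in floating-point arithmetic. To solve (1.1), they freeze a quadratic model, run one of the methods on it, and start afresh with the next model.

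We ask whether the accelerated rate survives if the model is never frozen, so that a single recurrence runs on $f$ itself. Continuity alone does not answer the question. An error made early can persist in the search direction after $f$ has become indistinguishable from a quadratic.

We answer it for three classical methods that store one direction, and the answers differ. LBFGS(1) can lose acceleration however close to $x_*$ it starts. The Fletcher–Reeves method keeps it locally. The hybrid method, whose coefficient under exact line search is that of LBFGS(1) clipped between zero and the Fletcher–Reeves value, keeps it from every starting point. The price is a factor polynomial in an affine-invariant measure $\Gamma$ of how far $f$ is from a quadratic on the initial level set, and an additive term that does not depend on the accuracy.

### Related research

With periodic restarts, nonlinear CG methods converge $n$-step quadratically [2], which says nothing about fewer than $n$ iterations. Rates on nonquadratic functions were also investigated by Daniel [6], who later corrected his analysis [7]. Crowder and Wolfe [3] and Powell [22] showed that CG may converge only linearly on a quadratic if its first direction is not that of steepest descent.

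Hybrid methods were introduced by Touati-Ahmed and Storey [24] and Hu and Storey [15], and studied by Gilbert and Nocedal [12]. The version considered here is that of Dai and Yuan [5]. Those works establish global convergence, but not acceleration.

Without control of third derivatives, classical nonlinear CG methods can be as slow as steepest descent; see Nemirovsky and Yudin [19] and the computer-assisted analysis of Das Gupta et al. [8]. Karimi and Vavasis [16] give a potential function for linear CG, and obtain an accelerated nonlinear method by switching to accelerated gradient steps when progress is insufficient. Recent work on quasi-Newton methods includes global rates of steepest-descent order for full-memory BFGS [10] and counterexamples under strong Wolfe line searches [9].

We are not aware of an earlier dimension-free accelerated rate, global or local, for an unmodified classical nonlinear CG method without scheduled restarts on a general class of nonquadratic functions.

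### Contributions

The results below hold for $C^3$ functions with positive-definite Hessian that have a minimizer.

1. For all methods whose coefficient lies between zero and the Dai–Yuan value, and for the two line searches of Section 2.3, the length of the search direction bounds the optimality gap (Theorem 3.4). The bound does not deteriorate with the number of iterations.
2. With either line search, the hybrid method needs $O(\Gamma^2\sqrt\kappa\log(1/\varepsilon)+\Gamma^{7/2}\kappa^{5/6})$ iterations (Theorem 4.2). For bounded $\Gamma$, both terms are of lower order in $\kappa$ than the bound for steepest descent, and the first has the order of (1.2).
3. With exact line search, the Fletcher–Reeves method satisfies a perturbation of (1.2) for all $k$ if it starts in an explicit neighborhood of $x_*$ (Theorem 5.2).
4. No such local result holds for LBFGS(1), or for the Hestenes–Stiefel and Polak–Ribière methods (Theorem 6.1).

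### Notation

We write $g_k:=\nabla f(x_k)$, $s_k:=x_{k+1}-x_k$, $y_k:=g_{k+1}-g_k$ and $e_k:=x_k-x_*$. The gap and the decrease at iteration $k$ are
$$
\phi_k:=f(x_k)-f(x_*),\qquad \delta_k:=\phi_k-\phi_{k+1}.
$$
The Euclidean norm is $\|\cdot\|$. We let $\|u\|_A^2:=u^TAu$, $\|u\|_x:=\|u\|_{\nabla^2f(x)}$ and $t_+:=\max(t,0)$. A method stops if $g_k=0$, and statements about iteration $k$ presuppose $g_k\ne0$. Arithmetic is exact throughout.

## 2. Background

### 2.1. Self-concordance

The following assumption is in force in the whole paper.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is $C^3$, $\nabla^2f(x)\succ0$ for all $x$, and $f$ has a minimizer $x_*$.

The set $\mathcal L:=\{x: f(x)\le f(x_0)\}$ is then convex and compact. Hence there are $0<\mu\le L$ and $M>0$ such that, for all $x\in\mathcal L$ and all $u,v$,
$$
\mu I\preceq\nabla^2f(x)\preceq LI,\qquad |D^3f(x)[u,v,v]|\le 2M\|u\|_x\|v\|_x^2 .\tag{2.1}
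$$
The second inequality is self-concordance [20] on $\mathcal L$. We set
$$
\kappa:=L/\mu,\qquad \Gamma:=1+M^2\phi_0 .
$$
Unlike $\kappa$, the number $\Gamma$ is unaffected by an affine change of variables. For iterates in $\mathcal L$, we have the standard inequalities
$$
\|e_k\|^2\le 2\phi_k/\mu,\qquad \|g_k\|^2\ge2\mu\phi_k,\qquad g_k^Te_k\ge\phi_k .\tag{2.2}
$$

**Lemma 2.2.** *Let $x\in\mathcal L$, $u\neq0$, $\psi(t):=f(x+tu)$ and $\rho:=\psi''(0)^{1/2}$. If $t\ge0$ and $x+tu\in\mathcal L$,*
$$
\frac{\rho^2t}{1+M\rho t}\le\psi'(t)-\psi'(0)\le\frac{\rho^2t}{1-M\rho t},\tag{2.3}
$$
*where the upper bound requires $M\rho t<1$. If $x+u\in\mathcal L$, $\psi'(0)=0$, and $\delta:=\psi(1)-\psi(0)$ satisfies $M\sqrt\delta\le1/8$, then*
$$
|\psi'(1)-2\delta|\le12M\delta^{3/2}.\tag{2.4}
$$

*Proof.* By (2.1), $(\psi'')^{-1/2}$ is $M$-Lipschitz on the segment. Integrating the resulting bounds on $\psi''$ gives (2.3).

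Let $\xi:=M\rho$. By (2.3), both $\psi'(1)$ and $2\delta$ are at least $\rho^2/(1+\xi)$, and at most $\rho^2/(1-\xi)$ if $\xi<1$. In particular, $\xi^2\le2(1+\xi)M^2\delta$. This forces $\xi\le1$, and then $\xi\le2M\sqrt\delta\le1/4$. Therefore $|\psi'(1)/(2\delta)-1|\le2\xi/(1-\xi)\le6M\sqrt\delta$. ∎

Define $A_k:=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $A_ks_k=y_k$.

**Lemma 2.3.** *If $x_{k-1},x_k,x_{k+1}\in\mathcal L$, then $\chi_k^{-1}A_{k-1}\preceq A_k\preceq\chi_kA_{k-1}$, where*
$$
\log\chi_k:=2M\Big(\sqrt{y_{k-1}^Ts_{k-1}}+\sqrt{y_k^Ts_k}\Big).
$$

*Proof.* Fix $v\ne0$. By (2.1) and the Cauchy–Schwarz inequality, the variation of $\log\|v\|_x^2$ along step $j$ is at most
$$
2M\int_0^1\|s_j\|_{x_j+ts_j}\,dt\le2M\sqrt{y_j^Ts_j}.
$$
Thus any two Hessians along steps $k-1$ and $k$ are within a factor $\chi_k$ of each other, and so are their averages. ∎

### 2.2. Methods that store one direction

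All our methods have the form
$$
d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\ \ (k\geq1),\qquad x_{k+1}=x_k+\alpha_kd_k .\tag{2.5}
$$
The Hestenes–Stiefel [14], Dai–Yuan [4] and hybrid [5] coefficients are
$$
\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad
\beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad
\beta_k^{\rm H}=\max\{0,\min\{\beta_k^{\rm HS},\beta_k^{\rm DY}\}\}.
$$
With an exact line search, the denominators equal $\|g_{k-1}\|^2$. Then $\beta_k^{\rm HS}$ is the Polak–Ribière coefficient and $\beta_k^{\rm DY}$ is the Fletcher–Reeves coefficient [11].

When $g_k^Ts_{k-1}=0$, the LBFGS(1) direction built on any positive multiple of the identity is a positive multiple of the Hestenes–Stiefel direction [23]. On a strictly convex quadratic, with exact line search, all these methods are CG. A fixed preconditioner $H_0\succ0$ is covered by applying our results to $x\mapsto f(H_0^{1/2}x)$.

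For a descent direction $d_k$, we use the normalization
$$
p_k:=\frac{d_k}{-g_k^Td_k},\qquad \tau_k:=-g_k^Ts_k,\qquad \sigma_k:=g_{k+1}^Tp_k .
$$
It gives
$$
g_k^Tp_k=-1,\qquad s_k=\tau_kp_k,\qquad y_k^Tp_k=1+\sigma_k,\qquad \|p_k\|_{A_k}^2=(1+\sigma_k)/\tau_k .\tag{2.6}
$$

### 2.3. Line searches

We consider two rules for $\alpha_k$.

**(E)** Minimize $f$ along $d_k$, so that $\sigma_k=0$.

**(W)** Fix $0<\eta_1<\eta_2\le1/2$. Try the Newton step length $-g_k^Td_k/\|d_k\|_{x_k}^2$, and accept it if it satisfies the strong Wolfe conditions $\delta_k\ge\eta_1\tau_k$ and $|\sigma_k|\le\eta_2$. Otherwise, take any step length that satisfies them.

Both rules ensure $\delta_k>0$ and $|\sigma_k|\le1/2$. The next result shows that a step with small decrease resembles an exact step on a quadratic.

**Lemma 2.4.** *Let $N:=12M$ under (E). Under (W), let $N:=3M/(\zeta\sqrt{\eta_1})$, where $\zeta:=\min\{\eta_2/2,\,1/2-\eta_1\}$. If $d_k$ is a descent direction and $N^2\delta_k\le1$, then*
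$$
|\sigma_k|\le N\sqrt{\delta_k},\qquad|\tau_k-2\delta_k|\le N\delta_k^{3/2},\tag{2.7}
$$
*and, under (W), the Newton step length is accepted. In both cases $N\ge12M$.*

*Proof.* Under (E), apply (2.4) with $x=x_{k+1}$ and $u=-s_k$.

Under (W), $\zeta\le1/4$ and $N>16M$. Let $\psi(t):=f(x_k+tp_k)$, so that $\psi'(0)=-1$. The Newton step corresponds to $t=\bar\tau:=1/\psi''(0)$. Put $\xi:=M\sqrt{\bar\tau}$.

Suppose that $\xi>\zeta$. We have $\psi'(\tau_k)+1\ge1/2$, so (2.3) implies that $M\tau_k\ge\sqrt{\bar\tau}/2$ or $\tau_k\ge\bar\tau/4$. In both cases $M^2\tau_k\ge\zeta^2/4$. Then $N^2\delta_k\ge N^2\eta_1\tau_k>1$, a contradiction.

Thus $\xi\le\zeta$. For $t\le\bar\tau$, (2.3) gives $|\psi'(t)+1-t/\bar\tau|\le2\xi t/\bar\tau$ as long as $x_k+tp_k\in\mathcal L$. This estimate implies $\psi(t)<\psi(0)$ for such $t>0$, so the segment cannot leave $\mathcal L$ before $\bar\tau$. Consequently,
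$$
|\psi'(\bar\tau)|\le2\xi,\qquad|\psi(0)-\psi(\bar\tau)-\bar\tau/2|\le\xi\bar\tau .
$$
The Newton step is therefore accepted, $\tau_k=\bar\tau\le4\delta_k$, and $\xi\le2M\sqrt{\delta_k}$. We obtain $|\sigma_k|\le4M\sqrt{\delta_k}$ and $|\tau_k-2\delta_k|\le16M\delta_k^{3/2}$. ∎

From now on, $\nu:=N^2\phi_0$. Note that $1+\nu\le(N/M)^2\,\Gamma$, and that at most $\nu$ iterations have $N^2\delta_k>1$.

## 3. Relationship between the gap and the search direction

On a quadratic, CG satisfies $2\phi_k\le\|g_k\|^4/(\mu\|d_k\|^2)$, an error bound due to Meurant and Tichý [17]. In our notation, it states that
$$
\omega_k:=\phi_k\|p_k\|^2
$$
never exceeds $1/(2\mu)$. In this section, we show that $\omega_k$ remains bounded on nonquadratic functions.

**Assumption 3.1.** In (2.5), $0\le\beta_k\le\beta_k^{\rm DY}$ for all $k\ge1$, and the line search is (E) or (W).

We use the conventions $p_{-1}=0$, $\sigma_{-1}=0$ and $\theta_0=1$. Recurrences of the type (3.2) are familiar from global convergence proofs [4, 12]. Our analysis pairs that recurrence with one for $p_k^Te_k$.

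**Lemma 3.2.** *Let Assumption 3.1 be satisfied. Then*
$$
\tfrac23\|g_k\|^2\le-g_k^Td_k\le2\|g_k\|^2 .\tag{3.1}
$$
*There are $\theta_k\in[0,1]$, with $1-\theta_k\le\frac32(1-\beta_k/\beta_k^{\rm DY})$ for $k\geq1$, such that*
$$
\|p_k\|^2=\theta_k^2\|p_{k-1}\|^2+\frac{1-\theta_k^2\sigma_{k-1}^2}{\|g_k\|^2},\tag{3.2}
$$
*and, for every $\lambda\ge0$,*
$$
\lambda\|p_k\|^2+p_k^Te_k\le\theta_k\big(\lambda\|p_{k-1}\|^2+p_{k-1}^Te_k\big)+\frac{3\big((1+|\sigma_{k-1}|)\lambda-g_k^Te_k\big)_+}{2\|g_k\|^2}.\tag{3.3}
$$

*Proof.* The case $k=0$ is immediate. Let $k\ge1$, assume that $d_{k-1}$ is a descent direction, and write $\sigma:=\sigma_{k-1}$ and $\vartheta:=\beta_k/\beta_k^{\rm DY}\in[0,1]$. By (2.6),
$$
\beta_kd_{k-1}=\frac{\vartheta\|g_k\|^2}{1+\sigma}\,p_{k-1},\qquad -g_k^Td_k=\Big(1-\frac{\vartheta\sigma}{1+\sigma}\Big)\|g_k\|^2 .\tag{3.4}
$$
Since $|\sigma|\le1/2$, (3.1) follows.

Let $\theta_k:=\vartheta/(1+(1-\vartheta)\sigma)\geq0$. Then
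$$
1-\theta_k=\frac{(1-\vartheta)(1+\sigma)}{1+(1-\vartheta)\sigma}\in\big[0,\tfrac32(1-\vartheta)\big],
\qquad
p_k=\theta_kp_{k-1}-(1+\theta_k\sigma)\frac{g_k}{\|g_k\|^2}.
$$
Taking squared norms and using $g_k^Tp_{k-1}=\sigma$ yields (3.2). The left-hand side of (3.3) therefore equals
$$
\theta_k^2\lambda\|p_{k-1}\|^2+\theta_kp_{k-1}^Te_k+(1+\theta_k\sigma)\,\frac{(1-\theta_k\sigma)\lambda-g_k^Te_k}{\|g_k\|^2},
$$
and (3.3) follows from $\theta_k^2\le\theta_k$. ∎

The next estimate is useful far from the solution. It follows an auxiliary point, as do analyses of accelerated gradient methods and the analysis of linear CG in [16].

**Lemma 3.3.** *Let Assumption 3.1 be satisfied. Then $\mu\,\omega_k\le41(1+\nu)^2(\phi_0/\phi_k)^2$ for all $k$.*

*Proof.* Let $R:=\sqrt{2\phi_0/\mu}$, so that $\|e_k\|\le R$ and $\|s_k\|\le2R$. Define
$$
u_k:=e_k+\tfrac43\phi_kp_k,\qquad v_k:=e_k+\tfrac43\phi_kp_{k-1},\qquad \pi_k:=R+\max\{R,\|u_k\|\}.
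$$
Then $\|p_k\|\le3\pi_k/(4\phi_k)$.

Take $\lambda=\frac23\phi_k$ in (3.3). The last term vanishes by (2.2). Multiplying by $4\lambda$ and adding $\|e_k\|^2$, we obtain
$$
\|u_k\|^2\le\theta_k\|v_k\|^2+(1-\theta_k)\|e_k\|^2 .
$$
Hence $\|u_k\|\le\max\{R,\|v_k\|\}$ and $\pi_0=2R$.

Next, $v_{k+1}=u_k+(\tau_k-\frac43\delta_k)p_k$. If $\tau_k\le\frac43\delta_k$, the vector $v_{k+1}$ lies on the segment from $e_{k+1}$ to $u_k$. In all cases, therefore,
$$
\pi_{k+1}\le\pi_k+\big(\tau_k-\tfrac43\delta_k\big)_+\|p_k\|\le\Big(1+\frac{\delta_k}{2\phi_k}\Big)\pi_k+\Delta_k,\qquad\Delta_k:=(\tau_k-2\delta_k)_+\|p_k\| .
$$
Because $(1+t/2)\sqrt{1-t}\le1$ on $[0,1]$,
$$
\pi_{k+1}\sqrt{\phi_{k+1}}\le\pi_k\sqrt{\phi_k}+\Delta_k\sqrt{\phi_k}.\tag{3.5}
$$

Fix $j$ and let $B:=\max_{k\le j}\pi_k\sqrt{\phi_k}/(R\sqrt{\phi_0})$. At most $\nu$ indices have $N^2\delta_k>1$, and for those we use $\Delta_k\le\|s_k\|\le2R$. For any other $k<j$ with $\Delta_k>0$, we have both $\delta_k\|p_k\|\le\|s_k\|/2\le R$ and $\delta_k\|p_k\|\le\delta_k\pi_k/\phi_k$. The geometric mean of these bounds and (2.7) give
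$$
\Delta_k\sqrt{\phi_k}\le N\delta_k\sqrt{R\pi_k}\le NR\sqrt B\,\phi_0^{1/4}\,\delta_k\phi_k^{-1/4}.
$$
Since $\sum_k\delta_k\phi_k^{-1/4}\le\int_0^{\phi_0}t^{-1/4}dt=\frac43\phi_0^{3/4}$, summing (3.5) yields
$$
B\le2+2\nu+\tfrac43\sqrt{\nu B}\le2+2\nu+\tfrac12B+\tfrac89\nu .
$$
Thus $B\le6(1+\nu)$ and $\|p_j\|\le\frac92(1+\nu)R\sqrt{\phi_0}\,\phi_j^{-3/2}$, which proves the claim. ∎

**Theorem 3.4.** *Let Assumption 3.1 be satisfied. There is an absolute constant $C_0\ge1$ such that*
$$
\phi_k\|p_k\|^2\le C_0(1+\nu)^4/\mu\qquad\text{for all }k.
$$
*If $26\sqrt\nu\le1$, then $\phi_k\|p_k\|^2\le6/\mu$ for all $k$.*

*Proof.* As long as $26N\sqrt{\phi_k}>1$, we have $\phi_0/\phi_k<676\nu$, and Lemma 3.3 gives the result. Let $j$ be the first index with $26N\sqrt{\phi_j}\le1$, if there is one. For $k\ge j$, (2.7) holds, and (2.4) with $x=x_*$ and $u=e_k$ gives
$$
g_k^Te_k\ge2\phi_k-N\phi_k^{3/2}.\tag{3.6}
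$$
For $k\ge j$, define
$$
\lambda_k:=2\phi_k-3N\phi_k^{3/2}\in[\phi_k,2\phi_k],\qquad\Psi_k:=\lambda_k\|p_k\|^2+p_k^Te_k,\qquad Z_k:=(\Psi_k)_++1/\mu .
$$
By (2.2), $|p_k^Te_k|\le\sqrt{2\omega_k/\mu}\le\omega_k/2+1/\mu$. Therefore $\omega_k\le2Z_k$.

Let $\xi_k:=N(\sqrt{\phi_k}-\sqrt{\phi_{k+1}})$. By (2.7) and the inequality $\phi_k^{3/2}-\phi_{k+1}^{3/2}\le\frac32\delta_k\sqrt{\phi_k}$,
$$
\tau_k-\lambda_k+\lambda_{k+1}\le6N\delta_k\sqrt{\phi_k}\le12\xi_k\phi_k .
$$
Since $e_{k+1}=e_k+\tau_kp_k$, it follows that
$$
\lambda_{k+1}\|p_k\|^2+p_k^Te_{k+1}=\Psi_k+(\tau_k-\lambda_k+\lambda_{k+1})\|p_k\|^2\le\Psi_k+24\xi_kZ_k .
$$
Moreover, (3.6) and $|\sigma_k|\le N\sqrt{\phi_k}$ imply
$$
(1+|\sigma_k|)\lambda_{k+1}-g_{k+1}^Te_{k+1}\le2\phi_{k+1}\big(|\sigma_k|-N\sqrt{\phi_{k+1}}\big)\le2\phi_{k+1}\xi_k .
$$
We insert the last two estimates in (3.3), at index $k+1$ with $\lambda=\lambda_{k+1}$, and use (2.2) to obtain
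$$
Z_{k+1}\le Z_k+24\xi_kZ_k+\frac{3\xi_k}{2\mu}\le(1+26\xi_k)Z_k .
$$
The $\xi_k$ telescope, so $\sum_{k\ge j}26\xi_k\le1$. Hence $\omega_k\le2\exp(1)Z_j\le6Z_j$ for all $k\ge j$.

It remains to bound $Z_j$. If $j=0$, (3.3) and (3.6) give $\Psi_0\le0$, so $Z_0=1/\mu$. This proves the second assertion. If $j\ge1$, the last term of (3.3) with $\lambda=\lambda_j$ is at most $3/(4\mu)$, and
$$
\lambda_j\|p_{j-1}\|^2+p_{j-1}^Te_j\le2\omega_{j-1}+\sqrt{2\omega_{j-1}/\mu}.
$$
Thus $Z_j\le3\omega_{j-1}+3/\mu$, and $\omega_{j-1}$ was bounded at the beginning of the proof. ∎

On a quadratic, the Fletcher–Reeves iteration with exact line search conserves $2\phi_k\|p_k\|^2+p_k^Te_k$. The proof shows that the nonquadratic terms perturb this quantity by a summable amount, and that decreasing $\beta_k$ cannot increase its positive part.

## 4. The hybrid method

By Theorem 3.4, the gap is small once $\|p_k\|$ is large. By (3.2), $\|p_k\|^2$ gains about $1/\|g_k\|^2$ at each iteration, unless $\theta_k$ is noticeably below one. For the hybrid method, two consecutive small decreases imply both that the gradient is small and that little is lost through the next $\theta_k$.

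**Lemma 4.1.** *Let $\beta_k=\beta_k^{\rm H}$ for all $k\geq1$, with line search (E) or (W). If $k\ge1$ and $\delta_{k-1},\delta_k\le t\le N^{-2}$, then*
$$
\|g_k\|^2\le41L\delta_k,\qquad g_{k+1}^Tg_k\le170\,NLt^{3/2}.
$$

*Proof.* By (2.7), $\tau_i\le3\delta_i$ and $y_i^Ts_i=(1+\sigma_i)\tau_i\le\frac92t$ for $i=k-1,k$. Because $N\ge12M$, we have $\log\chi_k\le N\sqrt t\le1$. Thus $\chi_k\le3$ and $\chi_k-1\le2N\sqrt t$.

Let $w:=\beta_kd_{k-1}$, so that $g_k=w-d_k$. Either $\beta_k=0$ or $0<\beta_k\le\beta_k^{\rm HS}$. Hence
$$
d_k^TA_{k-1}w=\beta_k(\beta_k-\beta_k^{\rm HS})\,\|d_{k-1}\|_{A_{k-1}}^2\le0,\tag{4.1}
$$
and therefore
$$
\|d_k\|_{A_{k-1}}^2+\|w\|_{A_{k-1}}^2\le\|g_k\|_{A_{k-1}}^2\le L\|g_k\|^2.\tag{4.2}
$$
From (2.6), (3.1), (4.2) and Lemma 2.3,
$$
\frac1{6\delta_k}\le\frac{1+\sigma_k}{\tau_k}=\frac{\|d_k\|_{A_k}^2}{(g_k^Td_k)^2}\le\frac{27L}{4\|g_k\|^2},
$$
which proves the first bound.

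For the second, write
$$
g_{k+1}^Tg_k=y_k^Tw+g_k^Tw-g_{k+1}^Td_k .
$$
By (3.4), (3.1) and (2.7), the last two terms add up to at most
$$
2(|\sigma_{k-1}|+|\sigma_k|)\|g_k\|^2\le164\,NLt^{3/2}.
$$
By (4.1), (4.2) and $\alpha_k\|g_k\|^2\le\frac32\tau_k$, the first term satisfies
$$
y_k^Tw\le\alpha_kd_k^T(A_k-A_{k-1})w\le\tfrac12(\chi_k-1)\,\alpha_kL\|g_k\|^2\le\tfrac92NLt^{3/2}.\qquad∎
$$

We can now state our main result.

**Theorem 4.2.** *Let Assumption 2.1 be satisfied, let $x_0$ be any starting point, and let $0<\varepsilon\le1/2$. The method (2.5) with $\beta_k=\beta_k^{\rm H}$ and line search (E) or (W) achieves $\phi_k\le\varepsilon\phi_0$ after at most*
$$
C\Big(\Gamma^2\sqrt\kappa\,\log\frac1\varepsilon+\Gamma^{10/3}(M^2\phi_0)^{1/6}\,\kappa^{5/6}\Big)\tag{4.3}
$$
*iterations. The constant $C$ is absolute under (E), and depends only on $\eta_1$ and $\eta_2$ under (W).*

*Proof.* Let $Q:=C_0(1+\nu)^4\kappa$. For $0<\Phi\le\phi_0$, we bound the number of indices in the *stage*
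$$
S:=\{k:\Phi/2<\phi_k\le\Phi\}.
$$
These indices are consecutive, $\sum_{k\in S}\delta_k\le\Phi$, and Theorem 3.4 gives
$$
\|p_k\|^2\le\frac{2Q}{L\Phi}\qquad(k\in S).\tag{4.4}
$$
Set
$$
t:=\Big(\frac{\Phi}{4080\,NQ}\Big)^{2/3},\qquad J:=1+\frac\Phi t=1+(4080\,Q)^{2/3}(N^2\Phi)^{1/3}.
$$
Since $N^2\Phi\le\nu\le Q$, we have $N^2t\le1$ and $J=O(Q)$.

At most $J-1$ indices of $S$ have $\delta_k>t$. Removing them leaves at most $J$ runs of consecutive indices. Call an index *interior* if it belongs to a run and is not one of the first two of that run. At most $3J$ indices of $S$ are not interior.

Let $k$ be interior. Because $\beta_k^{\rm HS}/\beta_k^{\rm DY}=1-g_k^Tg_{k-1}/\|g_k\|^2$, Lemma 3.2 gives
$$
1-\theta_k^2\le2(1-\theta_k)\le3(g_k^Tg_{k-1})_+/\|g_k\|^2 .
$$
Lemma 4.1 at index $k-1$, together with (4.4), yields
$$
(g_k^Tg_{k-1})_+\,\|p_{k-1}\|^2\le340\,NQt^{3/2}/\Phi=1/12 .
$$
By (3.2) and Lemma 4.1 at index $k$,
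$$
\|p_k\|^2-\|p_{k-1}\|^2\ge\frac{3/4-1/4}{\|g_k\|^2}\ge\frac1{82L\delta_k}.
$$
We sum over the interior indices of one run and use (4.4) to find $\sum1/\delta_k\le164\,Q/\Phi$. By the Cauchy–Schwarz inequality, the number of interior indices in $S$ is at most
$$
\Big(\sum_{k\text{ interior}}\delta_k\Big)^{1/2}\Big(\sum_{k\text{ interior}}\frac1{\delta_k}\Big)^{1/2}\le\sqrt{164\,QJ}.
$$
Therefore
$$
|S|\le3J+13\sqrt{QJ}=O\big(\sqrt Q+Q^{5/6}(N^2\Phi)^{1/6}\big).
$$

Every index with $\phi_k>\varepsilon\phi_0$ lies in a stage with $\Phi=2^{-i}\phi_0$ and $0\le i<\lceil\log_2(1/\varepsilon)\rceil$. When we sum over $i$, the second terms form a geometric series, and (4.3) follows. ∎

Since $M^2\phi_0\le\Gamma$, the second term of (4.3) is at most $\Gamma^{7/2}\kappa^{5/6}$. It does not depend on $\varepsilon$, so that
$$
\limsup_{k\to\infty}\phi_k^{1/k}\le\exp\Big(-\frac1{C\,\Gamma^2\sqrt\kappa}\Big).
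$$
Under (W), Lemma 2.4 shows that the Newton step length is rejected at most $\nu=O(\Gamma)$ times in the entire run. Every other iteration costs one objective value, one gradient and one Hessian-vector product.

## 5. The Fletcher–Reeves method

In this section, $\beta_k=\beta_k^{\rm DY}$ and the line search is exact. With $h_k:=g_k/\|g_k\|^2$,
$$
p_k=p_{k-1}-h_k,\qquad g_{k+1}^Tp_k=0,\qquad\|p_k\|^2=\sum_{j\le k}\|g_j\|^{-2},\qquad\tau_k=y_k^Ts_k.\tag{5.1}
$$
On a quadratic, (1.2) rests on the orthogonality of the gradients and the conjugacy of the steps. Both may be lost on a general function. We recover the first exactly, and the second approximately, by replacing vectors with vector-valued polynomials.

The idea of viewing a perturbed recurrence as an exact one in a larger space is due to Greenbaum [13]; see also Paige [21]. Identity (5.3) below is a refactorization of matrix polynomials of the kind used by Moser and Veselov [18].

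**Proposition 5.1.** *Suppose that the Fletcher–Reeves method with exact line search performs iterations $0,\dots,k-1$ from any $x_0$, and let $V_k:=\sum_{j=1}^{k-1}\log\chi_j$. For all real $\xi_0,\dots,\xi_{k-1}$, with $\xi_{-1}=\xi_k=0$,*
$$
\mu\exp(-V_k)\sum_{j=0}^{k-1}\tau_j\xi_j^2\le\sum_{j=0}^k\|g_j\|^2(\xi_j-\xi_{j-1})^2\le L\exp(V_k)\sum_{j=0}^{k-1}\tau_j\xi_j^2 .\tag{5.2}
$$

*Proof.* For complex $z$ with $|z|=1$, define
$$
U_j:=I+(z-1)g_jh_j^T,\qquad E_j:=I+(z-1)y_jp_j^T,\qquad K_j:=I+(z-1)g_jp_{j-1}^T .
$$
We claim that
$$
K_jE_j=U_jK_{j+1}.\tag{5.3}
$$
By (5.1), the coefficients of $z-1$ agree because $g_jp_{j-1}^T+y_jp_j^T=g_jh_j^T+g_{j+1}p_j^T$. Those of $(z-1)^2$ agree because $p_{j-1}^Ty_j=p_{j-1}^Tg_{j+1}=h_j^Tg_{j+1}$.

Since $K_0=I$, (5.3) gives $E_0\cdots E_{j-1}=U_0\cdots U_{j-1}K_j$. In addition, $K_jg_j=g_j$ and $E_jg_{j+1}=g_{j+1}$. The polynomials $\tilde g_j(z):=U_0\cdots U_{j-1}g_j$ therefore satisfy
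$$
\tilde g_j=E_0\cdots E_{j-1}g_j,\qquad\tilde g_{j+1}-\tilde g_j=E_0\cdots E_{j-1}y_j .
$$
Define $w_k:=0$ and $w_j:=\xi_jy_j+E_jw_{j+1}$ for $j=k-1,\dots,0$. Then
$$
w_0=\sum_{j=0}^{k-1}\xi_j(\tilde g_{j+1}-\tilde g_j)=\sum_{j=0}^k(\xi_{j-1}-\xi_j)\tilde g_j .
$$
We compute the mean square of $w_0$ over the unit circle in two norms. Denote that mean by $\langle\cdot\rangle$.

First, $g_jh_j^T$ is an orthogonal projector, so $U_j$ is unitary and $\|\tilde g_j\|=\|g_j\|$. For $i<j$,
$$
\tilde g_i^{\,*}\tilde g_j=g_i^TU_i\cdots U_{j-1}g_j=z\,g_i^TU_{i+1}\cdots U_{j-1}g_j .
$$
This is a polynomial without constant term, so its mean is zero. Hence $\langle\|w_0\|^2\rangle$ is the middle member of (5.2).

Second, $p_j=A_j^{-1}y_j/\tau_j$ and $y_j^TA_j^{-1}y_j=\tau_j$. Thus $y_jp_j^T$ is the projector onto $y_j$ that is orthogonal in the inner product defined by $A_j^{-1}$. Consequently $E_j$ is unitary in that inner product, and $y_j^TA_j^{-1}E_jw_{j+1}=z\,y_j^TA_j^{-1}w_{j+1}$ has mean zero. It follows that
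$$
\big\langle\|w_j\|_{A_j^{-1}}^2\big\rangle=\tau_j\xi_j^2+\big\langle\|w_{j+1}\|_{A_j^{-1}}^2\big\rangle .
$$
By Lemma 2.3 and backward induction, $\langle\|w_0\|^2_{A_0^{-1}}\rangle$ is within a factor $\exp(V_k)$ of $\sum_j\tau_j\xi_j^2$. Since $\mu I\preceq A_0\preceq LI$, (5.2) follows. ∎

**Theorem 5.2.** *Let Assumption 2.1 be satisfied, and suppose that $\eta:=M\sqrt{\phi_0}\,\kappa^{1/4}\le1/320$. The Fletcher–Reeves method with exact line search and without restarts satisfies, for all $k$,*
$$
\phi_k\le5\Big(\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1}\Big)^{2k}\phi_0,\qquad\tilde\kappa:=\kappa\exp(200\eta).
$$

*Proof.* Here $N=12M$, so that $26\sqrt\nu\le1$. By Theorem 3.4 and (2.7),
$$
\phi_j\|p_j\|^2\le6/\mu,\qquad|\tau_j-2\delta_j|\le\delta_j/26\qquad\text{for all }j.\tag{5.4}
$$

We first show by induction that $V_k\le91\eta$. This is clear for $k=1$. Assume that it holds for $k$, so that $V_k\le1$. Choosing a unit coordinate vector for $\xi$ in (5.2) gives $\|g_j\|^2\le9L\delta_j$ for $j<k$.

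Let $S$ be the set of $j<k$ such that $\Phi/2<\phi_j\le\Phi$. By (5.1) and (5.4), $\sum_{j\in S}1/\delta_j\le108\kappa/\Phi$, while $\sum_{j\in S}\delta_j\le\Phi$. The Cauchy–Schwarz inequality gives
$$
|S|\le11\sqrt\kappa,\qquad \sum_{j\in S}\sqrt{\delta_j}\le(11\sqrt\kappa\,\Phi)^{1/2}.
$$
We sum over $\Phi=2^{-i}\phi_0$, $i\geq0$, and use $\delta_k\le\phi_0$ to obtain $\sum_{j\le k}\sqrt{\delta_j}\le13\kappa^{1/4}\sqrt{\phi_0}$. Hence
$$
V_{k+1}\le4M\sum_{j\le k}\sqrt{3\delta_j}\le91\eta,
$$
which completes the induction. The bound on $|S|$ also shows that $\phi_k\to0$ unless the method terminates.

Now consider the Hilbert space of real sequences $\xi$, indexed by the iterations performed, with squared norm $\sum_j\tau_j\xi_j^2$. Define the symmetric tridiagonal operator
$$
(T\xi)_j:=\frac{\|g_j\|^2(\xi_j-\xi_{j-1})-\|g_{j+1}\|^2(\xi_{j+1}-\xi_j)}{\tau_j},\qquad\xi_{-1}:=0 .
$$
If the method terminates, the second term vanishes in the last row. On finitely supported sequences, the quadratic form of $T$ is the middle member of (5.2). Thus $T$ is bounded and self-adjoint, with spectrum in $[\mu\exp(-100\eta),\,L\exp(100\eta)]$.

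The constant sequence $\mathbf 1$ belongs to the space by (5.4), and $T\mathbf 1$ vanishes except at index $0$. If $P$ is a polynomial of degree $k$ with $P(0)=1$, it follows that $P(T)\mathbf 1$ equals $1$ at every index $j\ge k$. We take for $P$ the scaled Chebyshev polynomial of the above interval and obtain
$$
\sum_{j\ge k}\tau_j\le\|P(T)\|^2\sum_{j\ge0}\tau_j\le4\Big(\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1}\Big)^{2k}\sum_{j\ge0}\tau_j .
$$
The result follows from (5.4) and $\phi_k=\sum_{j\ge k}\delta_j$. ∎

If we take the best constants in (2.1) and let $x_0\to x_*$, then $\eta\to0$ and $\tilde\kappa$ tends to the condition number of $\nabla^2f(x_*)$. The convergence factor in Theorem 5.2 then tends to that of (1.2).

## 6. The limited-memory BFGS method with memory one

The proof of Theorem 3.4 needs $\beta_k\le\beta_k^{\rm DY}$. We now show that a single violation of that inequality can destroy acceleration permanently.

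We use a self-similar orbit of CG on a three-dimensional quadratic, in the spirit of [3, 22]. The point of the construction is that LBFGS(1) reaches this orbit from a standard start, under an arbitrarily small perturbation of the quadratic.

**Theorem 6.1.** *Let $\kappa\ge4$ and $A:=\operatorname{diag}(1,1,\kappa)$. Define $r\in(0,1)$ by $\kappa=(1+r)^2/(1-r)$, so that $1/\kappa\le1-r\le4/\kappa$. For every $\gamma>0$, there is a $C^\infty$ function $f:\mathbb R^3\to\mathbb R$ that satisfies Assumption 2.1 with $x_*=0$ and*
$$
\nabla^2f(0)=A,\qquad\|\nabla^2f(x)-A\|\le\gamma,\qquad\|D^3f(x)\|\le\gamma\quad\text{for all }x,
$$
*and there is a sequence of starting points converging to $0$, from each of which LBFGS(1) with exact line search satisfies*
$$
\phi_{k+1}=r^2\phi_k>0\qquad(k\ge2).
$$
*The Hestenes–Stiefel and Polak–Ribière methods generate the same iterates, and all their coefficients $\beta_k$ are positive.*

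*Proof.* By Section 2.2, it suffices to consider the Hestenes–Stiefel method. Let $q(x):=\frac12x^TAx$.

*A slow orbit.* Let $\varphi$ and $\rho>0$ satisfy $\cos\varphi=\rho^2=(1+r)/2$. For $k\in\mathbb Z$, set
$$
\hat g_k:=r^k\big(\cos k\varphi,\ \sin k\varphi,\ (-1)^k\rho\big),\qquad\hat x_k:=A^{-1}\hat g_k,\qquad\hat s_k:=\hat x_{k+1}-\hat x_k .
$$
Then $q(\hat x_{k+1})=r^2q(\hat x_k)$, and
$$
\hat g_{k+1}^T\hat g_k=0,\qquad\hat g_{k+1}^T\hat s_k=r^{2k+1}\Big(r-\cos\varphi+\frac{\rho^2(1+r)}\kappa\Big)=0 .
$$
Because $(1+r^2)I-(1-r)A=\operatorname{diag}(2r\cos\varphi,\,2r\cos\varphi,\,-2r)$, we also have
$$
\hat s_k=-(1-r)\hat g_k+r^2\hat s_{k-1},
$$
as one checks after multiplying by $A$. These identities give
$$
\hat s_{k-1}^TA\hat s_k=(1-r)\big(r^2\|\hat g_{k-1}\|^2-\|\hat g_k\|^2\big)=0 .
$$
Suppose that the current gradient is $c\hat g_k$ with $c>0$, and that the last pair $(s,y)$ is a positive multiple of $(\hat s_{k-1},A\hat s_{k-1})$. The Hestenes–Stiefel direction is the unique vector of $-c\hat g_k+\mathbb R\hat s_{k-1}$ orthogonal to $y$. It is therefore $c\hat s_k/(1-r)$, and its coefficient is positive.

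*Two steps that lead to the orbit.* Let $b:=-\hat s_{-1}$. It satisfies $b^TA\hat x_0=0$ and is not an eigenvector of $A$. For small $\epsilon\ge0$, define
$$
w_1:=b+\epsilon\hat x_0,\qquad u_1:=Aw_1,\qquad h:=\frac b{b^TAb}-\frac{u_1}{\|u_1\|^2}\ne0,
$$
$$
u_0:=\frac h{\|h\|^2},\qquad w_0:=w_1+\frac{\|u_0\|^2}{u_0^TAu_0}\,u_0 .
$$
Since $u_1^Tb=b^TAb$, we have
$$
u_0^Tu_1=0,\qquad\frac{u_0}{\|u_0\|^2}+\frac{u_1}{\|u_1\|^2}=\frac b{b^TAb},\qquad u_0^Tb=b^TAb .\tag{6.1}
$$
Let $v(\epsilon):=u_0-Aw_0$. At $\epsilon=0$, this vector lies in the invariant plane $\operatorname{span}\{b,Ab\}$. By (6.1), it is orthogonal to $u_0$ and $b$, which span that plane. Hence $v(0)=0$ and $v(\epsilon)=O(\epsilon)$.

Let $z$ be the value of $w_0$ at $\epsilon=0$. It is not a multiple of $b$, because $Az=u_0$ is nonzero and orthogonal to $Ab$.

All $\hat x_k$ lie on the cone $\mathcal C$ of points $x$ such that $(Ax)_3^2=\rho^2\big((Ax)_1^2+(Ax)_2^2\big)$. For $Ab=\hat g_{-1}-\hat g_0$, the ratio $(Ab)_3^2/\big((Ab)_1^2+(Ab)_2^2\big)$ equals $\rho^2\kappa$. For $Az$, which is orthogonal to $Ab$ in the invariant plane, that ratio is $1/(\rho^2\kappa)$. Since $\rho^4\kappa>1$, we conclude that $z\notin\mathcal C$.

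*The function.* Choose a closed ball $\mathcal B$ centered at $z$, of radius at most $\|z\|/4$, that meets neither $\mathcal C$ nor $\mathbb Rb$. The balls $2^{-i}\mathcal B$, $i\ge0$, are pairwise disjoint. Let $\psi$ be a $C^\infty$ function supported in $\mathcal B$ and equal to $1$ near $z$. With $\epsilon_i:=2^{-i^2}\epsilon_0$ and $\epsilon_0>0$, define
$$
f(x):=q(x)+\sum_{i\ge0}2^{-i}\,\psi(2^ix)\,v(\epsilon_i)^Tx .
$$
The derivatives of order $j$ of the $i$th term are $O(\epsilon_02^{-i^2+i(j-2)})$, and each term vanishes near the origin. The series thus converges in every $C^j$ norm to a function of norm $O(\epsilon_0)$, all of whose derivatives vanish at $0$. For small $\epsilon_0$, $f$ has the stated regularity properties.

Fix $i$, and evaluate $w_0,w_1,u_0,u_1$ at $\epsilon=\epsilon_i$. If $\epsilon_0$ is small enough, independently of $i$, then $\psi=1$ near $w_0$, and $w_1$ lies outside the closed cone generated by $\mathcal B$. So does every $\hat x_k$. Therefore $\nabla f(2^{-i}w_0)=2^{-i}u_0$, and $f=q$ near all positive multiples of $w_1$ and of the $\hat x_k$.

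Start from $x_0=2^{-i}w_0$. By strict convexity, the exact line search returns the unique point where the directional derivative vanishes. The first identity of (6.1) gives $x_1=2^{-i}w_1$ and $\beta_1=\|u_1\|^2/\|u_0\|^2$. The second shows that $d_1$ is a positive multiple of $-b$. Hence $x_2=2^{-i}\epsilon_i\hat x_0$ and $(s_1,y_1)=2^{-i}(\hat s_{-1},A\hat s_{-1})$. By the first part of the proof and induction, $x_k=2^{-i}\epsilon_i\hat x_{k-2}$ for all $k\ge2$. ∎

In this example, $\beta_k^{\rm HS}=\beta_k^{\rm DY}$ at every iteration except $k=2$. At that iteration the method has almost terminated, and $\beta_2^{\rm HS}/\beta_2^{\rm DY}$ is of order $1/\epsilon_i$. The hybrid method clips precisely that coefficient.

## 7. Discussion

Three methods that are identical on quadratics have different guarantees on nearby functions.

| Method | Line search | Starting point | Iterations to reach $\phi_k\le\varepsilon\phi_0$ |
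|---|---|---|---|
| Hybrid | (E) or (W) | arbitrary | $O(\Gamma^2\sqrt\kappa\log(1/\varepsilon)+\Gamma^{7/2}\kappa^{5/6})$ |
| Fletcher–Reeves | (E) | $M\sqrt{\phi_0}\,\kappa^{1/4}\le1/320$ | $O(\sqrt\kappa\log(1/\varepsilon))$ |
| LBFGS(1) | (E) | some points arbitrarily near $x_*$ | $\Omega(\kappa\log(1/\varepsilon))$ as $\varepsilon\to0$, on the function of Theorem 6.1 |

Freezing a quadratic model, as in [1], is therefore not necessary for a rate of order $\sqrt\kappa$ when $\Gamma$ is bounded. Coinciding with CG on quadratics is not sufficient for it.

The hybrid method does not escape from slow orbits. Placed on the orbit of Theorem 6.1 with a nonstandard first direction, it would follow it forever. Theorem 3.4 instead limits how poor a state the method can reach from a standard start. This is why $\Gamma$ multiplies $\log(1/\varepsilon)$ in (4.3), and the bound improves on that of steepest descent only when $\Gamma$ is at most a small power of $\kappa$. We do not know whether the powers of $\Gamma$, the term $\kappa^{5/6}$, or the neighborhood in Theorem 5.2 are sharp, and we have not tried to make the absolute constants small.

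Our results do not cover LBFGS($m$) with $m\ge2$, or the floating-point effects studied in [1]. A natural next question is whether LBFGS($m$) admits an analogue of the inequality $\beta_k\le\beta_k^{\rm DY}$ that preserves Theorem 3.4 together with the practical benefits of memory.
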